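# Monte Carlo sampling and penalty method for stochastic complementarity problems: convergence without accumulation points for piecewise affine data

Claude

*Autonomous unpublished manuscript*

**Abstract.** G.-H. Lin applied Monte Carlo sampling and a quadratic penalty to a recourse model of the stochastic complementarity problem, and proved that accumulation points of global minimizers of the subproblems are optimal. We show that no accumulation point is needed if the mapping is piecewise affine on fixed polyhedra and the expected cost is finite on the feasible set. The subproblems are then always solvable, their values converge, their minimizers approach the feasible set, and the recourses cluster in a finite set of optimal limiting recourses. For affine square-integrable data, we also describe the limits of stationary points with bounded objective values. For affine data whose rows lie in polytopes, with mass at least of order $t^\alpha$ within distance $t$ of each vertex, the error in the optimal value is $O_P(N^{-1/2}+N^{-1/\alpha}+\rho^{-1/(\alpha+3)})$, where $N$ is the sample size and $\rho$ the penalty parameter. This rate is sharp for the method. No $R_0$ condition or constraint qualification is used. In contrast, for a certain quadratic mapping no estimator of the optimal value is consistent for all distributions.

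## 1. Introduction

Let $(\Omega,\Xi,P)$ be a probability space, and let $F:\mathbb R^n_+\times\Omega\to\mathbb R^n$ be continuous in $x$ and measurable in $\omega$. The stochastic complementarity problem asks for $x$ with $0\le x\perp F(x,\omega)\ge0$ almost surely (a.s.). Since such a vector seldom exists, one usually solves an expected value problem [10], minimizes an expected residual [2], or adds a recourse variable [14]. Lin [13] charged the recourse quadratically and reduced the resulting model to

$$
\begin{aligned}\min\quad&\theta(x):=\mathbb E\|u(x,\omega)\|^2\\ \text{s.t.}\quad&x\ge0,\qquad x_iF_i(x,\omega)\le0\ \text{ a.s.},\quad i=1,\dots,n.\end{aligned}\tag{1.1}
$$

Here $t^\pm:=\max\{\pm t,0\}$ componentwise, and $u:=F^-$ is the recourse. We write $\mathcal F$ for the feasible set, which contains $0$, and $\theta^*$ for the infimum.

Let $\omega_1,\omega_2,\dots$ be independent with law $P$, let $N_1<N_2<\cdots$, and let $0<\rho_k\to\infty$. Denote by $P_k$ the empirical measure of the first $N_k$ samples, and by $P_kf$ the sample mean of $f$. Put

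$$\theta_k(x):=P_k\|u(x,\cdot)\|^2,\qquad g_{k,i}(x):=\big(P_k[F_i^+(x,\cdot)^2]\big)^{1/2}.$$

Lin's method solves the subproblems

$$\min_{x\ge0}\ \Phi_k(x):=\theta_k(x)+\rho_k\sum_{i=1}^nx_i^2\,g_{k,i}(x)^2,\tag{1.2}$$

whose infimum we call $\varphi_k$. Below, "w.p.1" refers to the samples and "a.s." refers to $\omega$.

The main result of [13] is its Theorem 4.5. If $\Omega$ is compact and $F$ is Hölder continuous in $x$ with an integrable constant, then w.p.1 accumulation points of global minimizers of (1.2) solve (1.1). Minimizers and accumulation points are shown to exist when $F$ is affine and its mean matrix is an $R_0$-matrix [13, Theorem 4.3]. This condition excludes the optimality system of every linear program. Indeed, a skew-symmetric matrix $M$ admits $x\ge0$ with $Mx\ge0$ and $x+Mx>0$ [20], so it is never $R_0$.

The closest related results are the following.

- Epigraphical laws of large numbers [1] make Hölder continuity and compactness of $\Omega$ unnecessary. Geiersbach and Milz [9, Proposition 3.4] prove in this way the consistency of sampled penalty methods for general almost sure constraints. Their decision set is bounded.
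- Liu, Xu and Ye [15] study limits and exponential convergence of a penalized sampling scheme for stochastic programs with complementarity constraints. For expected residual minimization, bounded solution sets are characterized by a stochastic $R_0$ property [8].
- Error bounds for sampled constraints are known under Slater or metric regularity conditions [16, 17].
- Telgarsky, Dudík and Schapire [19] treat unconstrained convex classification risks that have no minimizer. They prove convergence of the induced conditional probabilities in place of the parameters. We borrow this point of view. Our problem, however, is nonconvex, and its unbounded feasible set must itself be learned from the samples.

We use two assumptions.

**(A1)** There are a matrix $L$ and finitely many closed convex polyhedra, called cells, with union $\mathbb R^n_+$, such that on each cell $X$
$$F(x,\omega)=M_X(\omega)x+G_X(Lx,\omega).$$
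Here $M_X$ is measurable, and $G_X:L(X)\times\Omega\to\mathbb R^n$ is continuous in its first argument and measurable in its second.

**(A2)** $\theta$ is finite on $\mathcal F$.

Every $F$ satisfies (A1) with $L$ the identity. We call $F$ *piecewise affine* if (A1) holds with $L=0$, and *affine* if $F(x,\omega)=M(\omega)x+q(\omega)$.

Our main result, Theorem 4.2, requires boundedness only of $Lx^k$, where $x^k$ are the iterates. With $L$ the identity it recovers the known statement on accumulation points. With $L=0$ it gives convergence of values, feasibility and recourses even if $\|x^k\|\to\infty$ and (1.1) has no solution. For affine square-integrable data, Theorem 4.4 treats stationary points with bounded values. Theorem 4.6 gives a sharp joint rate in $N_k$ and $\rho_k$ for affine data under the support condition (A3). Section 5 shows that no sampling method can extend these guarantees to all quadratic mappings, or guarantee approach to the solution set for all solvable affine problems.

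## 2. Optimal limiting recourses

For index sets with $I\cup J=\{1,\dots,n\}$, define the *branch*

$$C_{IJ}:=\{x\ge0:\ F_i(x,\omega)\le0\text{ a.s. for }i\in I,\ \ x_i=0\text{ for }i\in J\}.$$

Every branch lies in $\mathcal F$, and those with $J=I^c$ cover $\mathcal F$. By continuity and separability, the exceptional null set can be chosen independently of $x\in C_{IJ}$. Hence the branches are closed and, w.p.1, for all $k$,

$$g_{k,i}=0\text{ on }C_{IJ}\text{ for }i\in I,\qquad \Phi_k=\theta_k\text{ on }\mathcal F.\tag{2.1}$$

Assume (A2). Let $Z_{IJ}$ be the closure of $\{u(x,\cdot):x\in C_{IJ}\}$ in $L^2(P;\mathbb R^n)$, whose norm we denote by $\|\cdot\|_2$. Every $z\in\bigcup Z_{IJ}$ has $\|z\|_2^2\ge\theta^*$. The set of *optimal limiting recourses* is

$$Z^*:=\Big\{z\in\bigcup Z_{IJ}:\ \|z\|_2^2=\theta^*\Big\}.$$

Thus a feasible $x$ solves (1.1) if and only if $u(x,\cdot)\in Z^*$.

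**Theorem 2.1.** *Assume (A2). If $F$ is piecewise affine with $s$ cells, then $1\le|Z^*|\le s2^n$. If $F$ is affine, each nonempty $Z_{IJ}$ has a unique element $z_{IJ}$ of least norm.*

*Proof.* Let $C$ be a nonempty intersection of a branch and a cell. It is convex, and each $u_i(\cdot,\omega)$ is convex and nonnegative on it. For $x,x'\in C$ we therefore have $\|u(x,\cdot)+u(x',\cdot)\|_2^2\ge4\theta((x+x')/2)$. The parallelogram identity gives

$$\|u(x,\cdot)-u(x',\cdot)\|_2^2\le2\theta(x)+2\theta(x')-4\inf_C\theta.$$

So the recourses of all minimizing sequences in $C$ converge in $L^2$ to one and the same limit. Both claims follow, since at most $s2^n$ such sets cover $\mathcal F$. ∎

## 3. Unbounded sequences in level sets

In this section we describe sequences along which $\Phi_k$ stays bounded. The first lemma is a polyhedral form of a decomposition known from generalized affine functions [7] and astral space [6].

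**Lemma 3.1.** *Every sequence in a polyhedron $X\subseteq\mathbb R^n_+$ has a subsequence of the form*

$$x^k=y^k+\sum_{j=1}^mt_j^kd^j,\tag{3.1}$$

*where $m\ge0$, $y^k\in X$, $y^k\to y$, the $d^j$ are recession directions of $X$, $t_j^k\to\infty$, and $t_{j+1}^k/t_j^k\to0$.*

*Proof.* Since $X$ is the sum of a polytope and a linear image of an orthant, it suffices to treat a sequence $\lambda^k$ in an orthant. We use induction on the number of coordinates that are not identically zero.

If there is a bounded subsequence, take $m=0$. Otherwise we may assume $\lambda^k/\|\lambda^k\|\to e$. Put $t_1^k:=\min_{e_i>0}\lambda_i^k/e_i$, and pass to a subsequence on which a fixed index attains the minimum. Then $t_1^k/\|\lambda^k\|\to1$. The remainder $\lambda^k-t_1^ke$ is nonnegative, is $o(t_1^k)$, and has one more identically zero coordinate. The induction hypothesis applies to it. ∎

Suppose that $X$ is a cell, and write $M_i$ for the $i$th row of $M_X$. If $Lx^k$ is bounded in (3.1), then dividing successively by $t_1^k,t_2^k,\dots$ shows that $Ld^j=0$ for all $j$. Hence, for every $\omega$,

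$$F_i(x^k,\omega)=F_i(y^k,\omega)+\sum_jt_j^kM_i(\omega)d^j\ \longrightarrow\ \bar F_i(\omega)\in[-\infty,\infty].\tag{3.2}$$

The limit equals $F_i(y,\omega)$ if all $M_i(\omega)d^j$ vanish. Otherwise it is infinite, with the sign of the first nonzero $M_i(\omega)d^j$.

**Definition 3.2.** Fix a cell $X$ and a pair $(I,J)$. Let $D$ be the cone of recession directions $d$ of $X$ such that $Ld=0$, $d_i=0$ for $i\in J$, and $M_i(\omega)d=0$ a.s. for $i\in I$. A possibly empty list $d^1,\dots,d^m\in D$ is a *chain* if, for every $i$ and almost every $\omega$, the first nonzero number among $M_i(\omega)d^1,\dots,M_i(\omega)d^m$, if there is one, is positive. For a chain we put

$$A_i:=\{\omega:M_i(\omega)d^j=0\text{ for all }j\},\qquad\tilde u_i(x,\omega):=1_{A_i}(\omega)u_i(x,\omega).$$

**Lemma 3.3.** *Assume (A1) and (A2). For every chain and every $y\in C_{IJ}\cap X$, the set $K:=y+\operatorname{cone}\{d^1,\dots,d^m\}$ lies in $C_{IJ}$, and $\tilde u(y,\cdot)\in Z_{IJ}$.*

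*Proof.* For $x\in X$ and $d\in D$ we have $F(x+d,\omega)=F(x,\omega)+M_X(\omega)d$. This gives the first claim.

Let $u^j$ be the function $\tilde u$ of the chain $d^1,\dots,d^j$, so that $u^0=u$. For $x\in K$, the function $u^{j-1}(x+td^j,\cdot)$ decreases a.s. to $u^j(x,\cdot)$ as $t\to\infty$. It is dominated by $u(x,\cdot)\in L^2$, so the convergence holds in $L^2$. Since $Z_{IJ}$ is closed, induction on $j$ gives $u^j(x,\cdot)\in Z_{IJ}$ for all $x\in K$. ∎

For a probability measure $Q$ and $R>0$, let $\Delta_R(Q)$ be the infimum of all $\eta>0$ such that

$$Q\{F_i(x,\cdot)\le t\}\le P\{F_i(x,\cdot)\le t+\eta\}+\eta,\tag{3.3}$$

and the same inequality with $P$ and $Q$ interchanged, hold for all $i$, all $t\in\mathbb R$ and all $x\ge0$ with $\|Lx\|\le R$.

**Lemma 3.4.** *Assume (A1). For $R,\eta>0$ there are $C,c>0$ such that $\Delta_R(P_k)\le\eta$ outside an event of probability at most $Ce^{-cN_k}$. Consequently, w.p.1, $\Delta_R(P_k)\to0$ for all $R$.*

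*Proof.* Fix a cell $X$ and an index $i$, and let $G$ be the $i$th component of $G_X$. The set $W:=\{w\in L(X):\|w\|\le R\}$ is compact. So for small $r>0$ the event

$$O:=\big\{|G(w,\cdot)-G(w',\cdot)|>\eta/2\text{ for some }w,w'\in W\text{ with }\|w-w'\|<r\big\}$$

has probability at most $\eta/4$. Take a finite $r/2$-net of $W$.

For each net point $w'$, the events $\{M_ix+G(w',\cdot)\le t\}$ are preimages of half-spaces under one random vector in $\mathbb R^{n+1}$. The Vapnik–Chervonenkis inequality [22] states that the probability of a fixed positive uniform deviation over half-spaces decays exponentially in the sample size. Hence, outside an event of probability at most $Ce^{-cN_k}$, the measures $P_k$ and $P$ differ by at most $\eta/4$ on all these events and on $O$. With $w'$ the net point nearest to $Lx$, we get

$$
\begin{aligned}P_k\{F_i(x,\cdot)\le t\}&\le P_k\{M_ix+G(w',\cdot)\le t+\eta/2\}+\eta/2\\&\le P\{M_ix+G(w',\cdot)\le t+\eta/2\}+3\eta/4\\&\le P\{F_i(x,\cdot)\le t+\eta\}+\eta.\end{aligned}
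$$

The reverse inequality is proved in the same way. The last claim follows from the Borel–Cantelli lemma. ∎

The next theorem is deterministic: $P_k$ may be the empirical measure of any finite list of points.

**Theorem 3.5.** *Assume (A1) and (A2). Let $\rho_k\to\infty$ and $\Delta_R(P_k)\to0$. Let $x^k\ge0$ satisfy $\|Lx^k\|\le R$ and $\sup_k\Phi_k(x^k)<\infty$. Then there is a pair $(I,J)$ with $I\cup J=\{1,\dots,n\}$ such that, along a subsequence:*

*(i) $g_{k,i}(x^k)$ tends to zero for $i\in I$ and is bounded away from zero for $i\notin I$, while $x_i^k$ tends to zero for $i\in J$ and is bounded away from zero for $i\notin J$;*

*(ii) $C_{IJ}\ne\emptyset$ and $\operatorname{dist}(x^k,C_{IJ})\to0$;*

*(iii) $u(x^k,\cdot)$ converges a.s. to some $z\in Z_{IJ}$ with $\|z\|_2^2\le\liminf\theta_k(x^k)$.*

*Proof.* Pass to a subsequence that lies in one cell, has the form (3.1), and along which all $x_i^k$ and $g_{k,i}(x^k)$ converge in $[0,\infty]$. Define $I$ and $J$ by (i). Since $x_i^kg_{k,i}(x^k)=O(\rho_k^{-1/2})$, they cover all indices.

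By (3.2), (3.3) and Fatou's lemma, for every $t>0$,

$$\liminf P_k\{F_i(x^k,\cdot)>t\}\ge P\{\bar F_i>t\},\qquad\liminf P_k\{F_i(x^k,\cdot)\le-t\}\ge P\{\bar F_i<-t\}.$$

Integrating against $2t\,dt$ and using Fatou's lemma again, we obtain

$$\mathbb E(\bar F_i^+)^2\le\liminf g_{k,i}(x^k)^2,\qquad\mathbb E\|\bar F^-\|^2\le\liminf\theta_k(x^k)<\infty.\tag{3.4}$$

Thus $\bar F_i>-\infty$ a.s. for every $i$. For $i\in I$ we also have $\bar F_i\le0$ a.s., so $\bar F_i$ is finite. By (3.2), this forces $M_i(\omega)d^j=0$ a.s. for all $j$, and $F_i(y,\omega)\le0$ a.s. In other words, the constraints indexed by $I$ are constant along every direction of escape.

For $i\in J$, all terms of (3.1) are nonnegative, so $y_i=0$ and $d_i^j=0$. Therefore $y\in C_{IJ}$ and $d^j\in D$. Since $\bar F>-\infty$ a.s., the $d^j$ form a chain.

By Lemma 3.3, the point $y+\sum_jt_j^kd^j$ lies in $C_{IJ}$. Its distance from $x^k$ is $\|y^k-y\|$, which proves (ii). Finally, $u(x^k,\cdot)\to\bar F^-=\tilde u(y,\cdot)$ a.s., so Lemma 3.3 and (3.4) give (iii). ∎

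## 4. Sampling and penalty approximations

### 4.1. Existence of solutions

**Theorem 4.1.** *If $F$ is piecewise affine, problem (1.2) has an optimal solution for every sample and every $\rho_k>0$.*

*Proof.* Fix $k$. Take a minimizing sequence $x^\nu$ in one cell and of the form (3.1), and put $\hat x^\nu:=y+\sum_jt_j^\nu d^j$. Fix a sample point $\omega$ and an index $i$.

Boundedness of $\Phi_k(x^\nu)$ gives $\bar F_i(\omega)>-\infty$. So $F_i(\hat x^\nu,\omega)$ is either constant or tends to $+\infty$, and $u_i(\hat x^\nu,\omega)=\bar F_i^-(\omega)$ for large $\nu$.

Next consider the term $x_iF_i^+(x,\omega)$. If $x_i^\nu\to0$, then $\hat x_i^\nu=0$ and the term vanishes at $\hat x^\nu$. Otherwise $\bar F_i(\omega)$ is finite, so $F_i(\hat x^\nu,\omega)=\bar F_i(\omega)$. There are then two cases.

- If $x_i^\nu\to\infty$, then $\bar F_i(\omega)\le0$, and the term again vanishes at $\hat x^\nu$.
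- If $x_i^\nu$ has a finite positive limit, then $\hat x_i^\nu=y_i$, and the term at $\hat x^\nu$ equals its limit along $x^\nu$.

There are finitely many terms, so $\Phi_k(\hat x^\nu)\le\varphi_k$ for large $\nu$. ∎

### 4.2. Convergence analysis

**Theorem 4.2.** *Assume (A1) and (A2). W.p.1, $\limsup\varphi_k\le\theta^*$ and the following holds. Let $x^k\ge0$ be any sequence, indexed by any infinite set of indices $k$, such that $Lx^k$ is bounded and $\limsup\Phi_k(x^k)\le\theta^*$. Then:*

*(i) $\Phi_k(x^k)\to\theta^*$ and $\theta_k(x^k)\to\theta^*$;*

*(ii) $\operatorname{dist}(x^k,\mathcal F)\to0$;*

*(iii) every subsequence has a further subsequence along which $u(x^k,\cdot)$ converges a.s. to an element of $Z^*$;*

*(iv) every accumulation point of $x^k$ solves (1.1).*

*In particular, if $F$ is piecewise affine, then w.p.1 $\varphi_k\to\theta^*$ and (i)–(iv) hold for every choice of minimizers of (1.2).*

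*Proof.* For fixed $x\in\mathcal F$, (2.1) and the strong law give $\varphi_k\le\theta_k(x)\to\theta(x)$ w.p.1. Applying this to a countable minimizing sequence yields $\limsup\varphi_k\le\theta^*$.

By Lemma 3.4, w.p.1 Theorem 3.5 applies to every subsequence of every sequence $x^k$ as in the statement. Along the resulting further subsequence, (ii) holds and

$$\theta^*\le\|z\|_2^2\le\liminf\theta_k(x^k)\le\limsup\Phi_k(x^k)\le\theta^*.\tag{4.1}$$

This proves (i)–(iii). If a subsequence converges to $x^*$, then $x^*\in\mathcal F$ by (ii) and $u(x^*,\cdot)\in Z^*$ by (iii). This proves (iv). The last statement follows from Theorem 4.1. ∎

Assumption (A2) holds when $\Omega$ is compact and $F$ is continuous, as in [13]. Taking $L$ to be the identity and applying (iv) to a convergent subsequence recovers [13, Theorem 4.5]. There is also an exponential bound, which needs no further moments.

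**Corollary 4.3.** *Assume (A1) and (A2), and let $\varepsilon,R>0$. There are $\eta,C,c>0$ such that, whenever $\rho_k\ge1/\eta$, the following holds outside an event of probability at most $Ce^{-cN_k}$. Every $x\ge0$ with $\|Lx\|\le R$ and $\Phi_k(x)\le\theta^*+\eta$ satisfies*

$$\Phi_k(x)\ge\theta^*-\varepsilon,\qquad\operatorname{dist}(x,\mathcal F)\le\varepsilon,\qquad P\{\|u(x,\cdot)-z\|>\varepsilon\}\le\varepsilon\ \text{ for some }z\in Z^*.$$

*Proof.* For some $\eta>0$, the implication holds for every empirical measure $Q$ with $\Delta_R(Q)\le\eta$ and every penalty parameter at least $1/\eta$. Otherwise counterexamples with $\eta\to0$ would contradict Theorem 3.5 and (4.1). Now apply Lemma 3.4. ∎

We next drop global optimality. Let $F$ be affine with $\mathbb E(\|M\|^2+\|q\|^2)<\infty$, and put $\Lambda^2:=\mathbb E\|M\|^2+1$. Then $\Phi_k$ is continuously differentiable and, w.p.1 for large $k$,

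$$\sqrt{\theta_k}\text{ and }g_{k,i}\text{ are convex and }\Lambda\text{-Lipschitz on }\mathbb R^n.\tag{4.2}$$

Together with the strong law, this shows that w.p.1, for all $x$ simultaneously, $\theta_k(x)\to\theta(x)$ and $g_{k,i}(x)$ is bounded in $k$.

**Theorem 4.4.** *Let $F$ be affine with square-integrable data. W.p.1 the following holds for every sequence $x^k\ge0$ such that $\Phi_k(x^k)$ is bounded and*

$$\nabla\Phi_k(x^k)^T(x-x^k)\ge-\varepsilon_k\|x-x^k\|\quad\text{for all }x\ge0,\tag{4.3}$$

*where $\varepsilon_k\ge0$ and $\varepsilon_k(1+\|x^k\|)\to0$. The penalty term $\Phi_k(x^k)-\theta_k(x^k)$ tends to zero. Moreover, every subsequence has a further subsequence along which, for some branch,*

$$\operatorname{dist}(x^k,C_{IJ})\to0,\qquad\Phi_k(x^k)\to\inf_{C_{IJ}}\theta,\qquad u(x^k,\cdot)\to z_{IJ}\ \text{ a.s.}$$

*Thus the recourses cluster in a deterministic set of at most $3^n$ functions.*

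*Proof.* Let $\pi_{k,i}:=\rho_k(x_i^k)^2g_{k,i}(x^k)^2$. A penalty term that vanishes at $x^k$ has zero gradient there. For the other terms, convexity of $g_{k,i}$ bounds the derivative in the direction $x-x^k$ from above by

$$2\pi_{k,i}\Big[\frac{x_i}{x_i^k}+\frac{g_{k,i}(x)}{g_{k,i}(x^k)}-2\Big].$$

Hence (4.3) and convexity of $\theta_k$ give, for all $x\ge0$,

$$\theta_k(x^k)+2\sum_{i:\,\pi_{k,i}>0}\pi_{k,i}\Big[2-\frac{x_i}{x_i^k}-\frac{g_{k,i}(x)}{g_{k,i}(x^k)}\Big]\le\theta_k(x)+\varepsilon_k\|x-x^k\|.\tag{4.4}$$

Given a subsequence, pass to the further subsequence of Theorem 3.5.

First let $x$ in (4.4) be the projection $\hat x^k$ of $x^k$ onto $C_{IJ}$. The first ratio is zero for $i\in J$ and tends to one otherwise. By (2.1) and (4.2), the second ratio is zero for $i\in I$ and tends to one otherwise. Since every index lies in $I\cup J$, each bracket is at least $1-o(1)$. Also $\theta_k(\hat x^k)-\theta_k(x^k)\to0$ by (4.2). It follows that $\sum_i\pi_{k,i}\to0$.

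Now fix any $x\in C_{IJ}$. The ratios in (4.4) are bounded, so $\limsup\theta_k(x^k)\le\theta(x)$. With Theorem 3.5(iii) we obtain

$$\|z\|_2^2\le\liminf\theta_k(x^k)\le\limsup\theta_k(x^k)\le\inf_{C_{IJ}}\theta\le\|z\|_2^2.$$

Theorem 2.1 gives $z=z_{IJ}$. Since the initial subsequence was arbitrary, the penalty term tends to zero along the whole sequence. ∎

These hypotheses do not require global optimization. Let $\eta_k\downarrow0$, and consider the coercive function $\Phi_k(x)+\eta_k\log(1+\|x\|^2)$ on $\mathbb R^n_+$. Any of its stationary points with value at most $\Phi_k(0)$ qualifies, with $\varepsilon_k(1+\|x^k\|)\le3\eta_k$.

### 4.3. Rate of convergence

In this subsection $F$ is affine and $\mathbb E(\|M\|^4+\|q\|^4)<\infty$. Probabilities involving nonmeasurable choices of minimizers are outer probabilities.

We use the following result [18, Theorem 5.7]. Let $Y$ be compact, let $h(x,\cdot)$ be square-integrable for some $x\in Y$, and let $h(\cdot,\omega)$ be Lipschitz on $Y$ with a square-integrable constant. If $Y^*$ is the set of minimizers of $\mathbb Eh$ on $Y$, then

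$$\min_YP_kh=\min_{Y^*}P_kh+o_P(N_k^{-1/2}).\tag{4.5}$$

We first isolate the error caused by sampling the objective. The sets $A_i$ play a role similar to that of the "difficult set" in [19].

**Lemma 4.5.** *The value $\vartheta_k:=\inf_{\mathcal F}\theta_k$ satisfies $\vartheta_k=\min_{z\in Z^*}P_k\|z\|^2+o_P(N_k^{-1/2})$. Every $z\in Z^*$ has a finite fourth moment.*

*Proof.* By the strong law, it suffices to show for each nonempty $C=C_{IJ}$ with $J=I^c$ that $z_{IJ}\in L^4$ and

$$\inf_C\theta_k=P_k\|z_{IJ}\|^2+o_P(N_k^{-1/2}).\tag{4.6}$$

Choose a chain whose span $V$ has maximal dimension, and put $h:=\|\tilde u\|^2$. This function is convex in $x$ and invariant under translation by $V$.

(i) We have $h\le\|u\|^2$. Moreover, outside a null set independent of $x$,
$$u\Big(x+\sum_jt^{m+1-j}d^j,\omega\Big)\to\tilde u(x,\omega)\quad\text{as }t\to\infty.$$
Together with Lemma 3.3, this gives $\inf_C\theta_k=\inf_CP_kh$ w.p.1, and $\inf_C\theta=\inf_C\mathbb Eh$.

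(ii) Call $T\subseteq I$ *reduced* if no nonzero vector of $D\cap V$ has its support in $T$. Let $B_T$ be the closed convex set of points of $C$ with support in $T$.

Given $x\in C$, minimize the sum of the coordinates over the compact set $(x-(D\cap V))\cap\mathbb R^n_+$. A minimizer $x'$ lies in $C$ and satisfies $h(x',\cdot)=h(x,\cdot)$. Its support is reduced, since otherwise a further small vector of $D\cap V$ could be subtracted. So in the infima of $P_kh$ and $\mathbb Eh$ we may replace $C$ by the union of the sets $B_T$ with $T$ reduced.

(iii) We claim that $\mathbb Eh$ has bounded level sets on each such $B_T$. Otherwise there are $x^\nu\in B_T$ with $\mathbb Eh(x^\nu,\cdot)$ bounded, $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to d$. Fatou's lemma gives $M_id\ge0$ a.s. on $A_i$, for every $i$. For $i\in I$ we have $P(A_i)=1$, and feasibility gives $M_id\le0$ a.s. Hence $d\in D$, and appending $d$ to the chain gives a chain. By maximality $d\in V$, which contradicts the fact that $T$ is reduced.

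(iv) For each nonempty such $B_T$, choose $b\in B_T$ and a ball about $b$ such that $\mathbb Eh\ge\mathbb Eh(b,\cdot)+1$ at all points of $B_T$ on the boundary sphere. W.p.1, $P_kh\to\mathbb Eh$ uniformly on compact sets. By convexity, the infima over $B_T$ of $\mathbb Eh$ and, for large $k$, of $P_kh$ are attained in this ball.

We may thus apply (4.5) on the compact union $Y$ of the truncated sets $B_T$. For $x\in Y^*$, Lemma 3.3 and Theorem 2.1 give $\tilde u(x,\cdot)=z_{IJ}$ a.s. In particular, $z_{IJ}\in L^4$. By continuity and separability the null set can be chosen independently of $x\in Y^*$, and (4.6) follows. ∎

Let $a_i(\omega):=(M_i(\omega),q_i(\omega))^T$. To bound the error caused by the constraints, we use a mass condition of the kind employed for convex scenario programs in [16].

**(A3)** There are $\alpha,c_0>0$ and polytopes $\Pi_i$ such that $a_i\in\Pi_i$ a.s. and
$$P\{\|a_i-v\|\le t\}\ge c_0t^\alpha$$
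for every $i$, every vertex $v$ of $\Pi_i$ and all $0<t\le1$.

For instance, (A3) holds with $\alpha=l$ if $M$ and $q$ are affine in $\omega$, and $\omega$ is uniform on a full-dimensional polytope in $\mathbb R^l$.

**Theorem 4.6.** *Let $F$ be affine and satisfy (A3), and let $x^k$ solve (1.2). Then*

$$\operatorname{dist}(x^k,\mathcal F)=O_P\big(N_k^{-1/\alpha}+\rho_k^{-1/(\alpha+3)}\big),$$

$$\varphi_k-\theta^*=O_P\big(N_k^{-1/2}+N_k^{-1/\alpha}+\rho_k^{-1/(\alpha+3)}\big).$$

*If $\alpha<2$ and $\rho_k/N_k^{(\alpha+3)/2}\to\infty$, then $\sqrt{N_k}(\varphi_k-\theta^*)$ converges in law to $\min_{z\in Z^*}\mathbb G_z$. Here $\mathbb G$ is a centered Gaussian vector with the covariance of $(\|z(\omega)\|^2)_{z\in Z^*}$.*

*Proof.* Put $\delta_k:=\operatorname{dist}(x^k,\mathcal F)$ and $\pi_k:=\Phi_k(x^k)-\theta_k(x^k)$. All constants below are deterministic.

(i) W.p.1, $\delta_k\to0$ by Theorem 4.2, and $\theta_k(x^k)\le\theta(0)+1$ for large $k$. Applying (4.2) to $x^k$ and a nearest feasible point gives $\vartheta_k\le\theta_k(x^k)+C_1\delta_k$. Since $\varphi_k\le\vartheta_k$ by (2.1), for large $k$ we have

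$$0\le\vartheta_k-\varphi_k\le C_1\delta_k-\pi_k.\tag{4.7}$$

(ii) Write $\xi=(x^T,1)^T$. With $v$ ranging over the vertices of $\Pi_i$, put

$$b_i(x):=\max_v(v^T\xi)^+,\qquad H_i(x):=\max_v|v^T\xi|,\qquad r(x):=\max_i\min\{x_i,b_i(x)\}.$$

By (A3), $F_i(x,\cdot)\le0$ a.s. if and only if $b_i(x)=0$. Hence each branch is defined by finitely many linear constraints. The function $r$ is Lipschitz and vanishes on $\mathcal F$, so $r_k:=r(x^k)\to0$.

Let $J=\{i:x_i^k\le r_k\}$ and $I=J^c$. Then $x^k$ violates each linear constraint of $C_{IJ}$ by at most $r_k$. An inconsistent finite linear system has a positive least violation, so this branch is nonempty for large $k$. By Hoffman's theorem [11], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. There are finitely many branches, so

$$\delta_k\le C_2r_k.\tag{4.8}$$

(iii) Fix $\lambda>0$. The Chernoff bound says that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Apply it to the balls about the vertices with radii $2^j\lambda N_k^{-1/\alpha}\le1$, $j\ge0$. With $c_1:=2^{-\alpha-1}c_0$, we obtain

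$$P_k\{\|a_i-v\|\le t\}\ge c_1t^\alpha\quad\text{for all }i,\ v\text{ and }t\in[\lambda N_k^{-1/\alpha},1],\tag{4.9}$$

except with probability at most a constant times $\sum_{j\ge0}\exp(-c_02^{j\alpha}\lambda^\alpha/8)$. This bound does not depend on $k$ and tends to zero as $\lambda\to\infty$.

(iv) The function $\max_v|v^T\xi|$ is a norm on the linear span of $\Pi_i$. Projecting $\xi$ onto this span, we find $\kappa\ge1$ such that

$$|(a-v)^T\xi|\le\kappa\|a-v\|H_i(x)\quad\text{for all }a,v\in\Pi_i.\tag{4.10}$$

Suppose that $k$ is large, (4.9) holds, and $r_k>0$. Choose $i$ with $x_i^k\ge r_k$ and $b:=b_i(x^k)\ge r_k$, and put $H:=H_i(x^k)\ge b$.

If $H>b$, then some vertex has $v^T\xi=-H$. By (4.10), $F_i(x^k,\omega)\le-H/2$ whenever $\|a_i(\omega)-v\|\le1/(2\kappa)$. Therefore
$$c_1(2\kappa)^{-\alpha}H^2/4\le\theta_k(x^k)\le\theta(0)+1,$$
so $H\le H_0$ for a constant $H_0$. Since $r_k\le H_0$ for large $k$, we have $b/H\ge r_k/H_0$ whether $H>b$ or $H=b$.

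Put $t:=r_k/(2\kappa H_0)$, and let $v$ be a vertex attaining $b$. By (4.10), $F_i(x^k,\omega)\ge b/2\ge r_k/2$ whenever $\|a_i(\omega)-v\|\le t$. So either $t<\lambda N_k^{-1/\alpha}$, or (4.7)–(4.9) give

$$C_1C_2r_k\ge\pi_k\ge\rho_k\,r_k^2\,\frac{r_k^2}{4}\,c_1\Big(\frac{r_k}{2\kappa H_0}\Big)^\alpha.$$

Hence $r_k=O_P(N_k^{-1/\alpha}+\rho_k^{-1/(\alpha+3)})$, and (4.8) proves the first estimate. The other claims follow from (4.7), Lemma 4.5 and the central limit theorem on the finite set $Z^*$. ∎

The true cost $\theta(x^k)$ of arbitrary minimizers need not converge to $\theta^*$; see Example 4.9. A slowly growing bound on the iterates restores this convergence.

**Corollary 4.7.** *Let $F$ be affine with finite fourth moments. Let $R_k\to\infty$ with $R_k^4/N_k\to0$, and let $x^k$ minimize $\Phi_k$ over $\{x\ge0:\|x\|\le R_k\}$. Then statements (i)–(iv) of Theorem 4.2 hold w.p.1, and $\theta(x^k)\to\theta^*$ in probability.*

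*Proof.* Every feasible point eventually lies in the ball. So $\limsup\Phi_k(x^k)\le\theta^*$ w.p.1, and Theorem 4.2 applies.

The functions $\sum_i((a_i^T\xi)^-)^2$ with $\|\xi\|\le1$ are Lipschitz in $\xi$ with a square-integrable constant. They therefore form a Donsker class [21, Example 19.7]. By homogeneity,
$$|\theta(x^k)-\theta_k(x^k)|\le(1+R_k^2)\,O_P(N_k^{-1/2})=o_P(1).\qquad∎$$

### 4.4. Examples

**Example 4.8 (the rates are sharp).** Let $n=1$ and $F(x,\omega)=x-\omega$, where $\omega$ has the Beta$(\alpha,\alpha)$ law. Then (A3) holds, and $P\{\omega\le t\}\le\beta t^\alpha$ for some $\beta$. We have $\mathcal F=\{0\}$, $\theta^*=\mathbb E\omega^2$ and $\vartheta_k=P_k\omega^2$. For $\gamma>0$, put

$$s_k:=\gamma\max\{N_k^{-1/\alpha},\rho_k^{-1/(\alpha+3)}\}.$$

Since $\mathbb E\omega=1/2$, with probability tending to one,
$$\theta_k(s_k)\le P_k(\omega-s_k)^2\le\vartheta_k-s_k/2.$$

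If the first entry attains the maximum, the penalty at $s_k$ vanishes with probability at least $1-\beta\gamma^\alpha$. Otherwise its mean is at most $\beta\rho_ks_k^{\alpha+4}=\beta\gamma^{\alpha+3}s_k$. By Markov's inequality, we can thus fix $\gamma$ so small that in both cases the penalty exceeds $s_k/4$ with probability at most $1/20$.

Let $\sigma^2:=\operatorname{Var}(\omega^2)$. The probability that $\vartheta_k\le\theta^*-\sigma N_k^{-1/2}$ has a limit greater than $0.158$. Using (4.7), we conclude that for all large $k$, with probability at least $1/10$,

$$\theta^*-\varphi_k\ge\sigma N_k^{-1/2}+s_k/4,\qquad\operatorname{dist}(x^k,\mathcal F)\ge s_k/(4C_1).$$

Both estimates of Theorem 4.6 are therefore sharp for every $\alpha$ and every schedule. For $\alpha=1$, the schedule $\rho_k=N_k$ used in the experiments of [13] can give an error of order $N_k^{-1/4}$, whereas $\rho_k=N_k^2$ guarantees order $N_k^{-1/2}$.

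**Example 4.9 (unbounded minimizers).** Let $\omega$ be uniform on $[0,1]$, and let $\mu_k$ be the smallest sample.

For $F=(0,\ \omega x_1-1)$, the infimum $\theta^*=0$ is not attained. Every minimizer of (1.2) has $x_1^k\ge1/\mu_k\to\infty$. There is no accumulation point, but Theorems 4.2 and 4.6 apply.

For $F=(0,\ 0,\ \omega x_1-x_2)$, the point $t(1,\mu_k,0)$ solves (1.2) for every $t\ge0$. Its true cost $t^2\mu_k^3/3$ is unbounded in $t$. So convergence a.s. in Theorem 4.2(iii) cannot be replaced by convergence in $L^2$.

**Example 4.10 ((A2) cannot be omitted).** Let $F=(x_1-1,\ 0,\ x_2-\omega x_1)$, where $\omega>0$ and $\mathbb E\omega^2=\infty$. Then $\theta(x)=\infty$ whenever $x_1>0$, so $\theta^*=1$. However, the point $(1,\max_{\ell\le N_k}\omega_\ell,0)$ shows that $\varphi_k=0$.

## 5. Cases where no sampling method converges

We now show that two restrictions in Theorem 4.2 cannot be removed by changing the method. Let $\Omega=[0,1]$, and let $\mathcal D$ be the complete metric space of probability densities on $\Omega$ with the $L^1$ distance. For $p\in\mathcal D$, let $\mu(p)$ be the essential infimum of $\omega$. An *estimator* is a sequence of measurable functions of $\omega_1,\dots,\omega_N$; it may depend on $F$ but not on $p$.

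The following Baire category argument is classical; compare Le Cam and Schwartz [12] and Dembo and Peres [4], and see [3, 5] for related problems.

**Lemma 5.1.** *No $\{0,1\}$-valued estimator $\tau_N$ converges in probability to $1_{\{\mu(p)>0\}}$ for every $p\in\mathcal D$.*

*Proof.* The functions $p\mapsto\mathbb E_p\tau_N$ are continuous. By Baire's theorem, their pointwise limit would have a point of continuity. But $\{\mu>0\}$ is dense, by truncation near zero, and $\{\mu=0\}$ is dense, by mixing with the uniform density. ∎

**Theorem 5.2.** *For each mapping below, problem (1.1) has a nonempty solution set $S(p)$ for every $p\in\mathcal D$.*

*(i) For the quadratic mapping $F=(x_1-\omega,\ x_1x_2-2)$, no estimator converges in probability to $\theta^*$ for every $p$.*

*(ii) The same is true for $F=(\psi(\omega x_1),-\psi(\omega x_1))$ with $\psi(t):=((1-t)^+)^2$. This mapping is continuously differentiable and uniformly Lipschitz in $x\in\mathbb R^2_+$.*

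*(iii) For the affine mapping*
$$F=(1-x_1,\ \ x_2-\omega x_1,\ \ \omega(x_1-1),\ \ \omega x_3-x_1),$$
*no estimator $\hat x_N$ satisfies $\operatorname{dist}(\hat x_N,S(p))\to0$ in probability for every $p$.*

*Proof.* Write $\mu=\mu(p)$.

(i) Feasibility forces $x_1\le\mu$. If $\mu>0$, then $(\mu,2/\mu)$ is optimal and $\theta^*=\mathbb E(\omega-\mu)^2\le1$. If $\mu=0$, then $0$ is optimal and $\theta^*=\mathbb E\omega^2+4$. Comparing a consistent estimator with the threshold $2$ would contradict Lemma 5.1.

(ii) If $\mu>0$, then $(1/\mu,0)$ is feasible with cost zero. If $\mu=0$, feasibility forces $x_1=0$, and every feasible point has cost one. Lemma 5.1 applies again.

(iii) Feasibility forces $x_2\le\mu x_1$, and either $x_1=0$ or $x_1\ge1$. In the first case $\theta(x)=\mathbb E\omega^2$. In the second case,

$$\theta(x)=(x_1-1)^2+\mathbb E(\omega x_1-x_2)^2+\mathbb E\big((x_1-\omega x_3)^+\big)^2,$$

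and the middle term is at least $\mathbb E(\omega-\mu)^2$.

If $\mu>0$, the feasible point $(1,\mu,1/\mu,0)$ has cost $\mathbb E(\omega-\mu)^2<\mathbb E\omega^2$. It is therefore optimal, and $S(p)\subseteq\{x_1\ge1\}$. If $\mu=0$, the last term is positive, so $0\in S(p)\subseteq\{x_1=0\}$. Comparing the first coordinate of $\hat x_N$ with $1/2$ would contradict Lemma 5.1. ∎

The mapping in (ii) satisfies all the assumptions on the data in [13, Theorem 4.5]. Those assumptions alone thus cannot yield convergence of the optimal values, for (1.2) or for any other sampling method.

## 6. Conclusions

For piecewise affine mappings with finite expected cost on the feasible set, Lin's method converges in value, feasibility and recourse without any bound on its iterates. The reason is that the cost and the penalty together force the relevant constraints to be constant along directions of escape. For affine square-integrable data, the same fact describes the limits of stationary points with bounded values, and under (A3) it leads to sharp rates for global minimizers. Section 5 shows that the guarantee cannot extend to all quadratic mappings. We have not determined rates for stationary points, or for data whose supports have nonpolyhedral convex hulls.

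## References

1. Z. Artstein and R. J.-B. Wets, Consistency of minimizers and the SLLN for stochastic programs, *J. Convex Anal.* 2 (1995).
2. X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.* 30 (2005).
3. T. M. Cover, On determining the irrationality of the mean of a random variable, *Ann. Statist.* 1 (1973).
4. A. Dembo and Y. Peres, A topological criterion for hypothesis testing, *Ann. Statist.* 22 (1994).
5. L. Devroye and G. Lugosi, Almost sure classification of densities, *J. Nonparametr. Stat.* 14 (2002).
6. M. Dudík, R. E. Schapire and M. Telgarsky, *Astral Space: Convex Analysis at Infinity*, arXiv:2205.03260.
7. D. J. Eck and C. J. Geyer, Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist, arXiv:1803.11240.
8. H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.* 18 (2007).
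9. C. Geiersbach and J. Milz, Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization, arXiv:2507.06982.
10. G. Gürkan, A. Y. Özge and S. M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.* 84 (1999).
11. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
12. L. Le Cam and L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, *Ann. Math. Statist.* 31 (1960).
13. G.-H. Lin, Combined Monte Carlo sampling and penalty method for stochastic nonlinear complementarity problems, *Math. Comp.* 78 (2009), 1671–1686.
14. G.-H. Lin and M. Fukushima, New reformulations for stochastic nonlinear complementarity problems, *Optim. Methods Softw.* 21 (2006).
15. Y. Liu, H. Xu and J. J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, *Math. Oper. Res.* 36 (2011), 670–694.
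16. P. Mohajerin Esfahani, T. Sutter and J. Lygeros, Performance bounds for the scenario approach and an extension to a class of non-convex programs, arXiv:1307.0345.
17. R. I. Oliveira and P. Thompson, Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints, arXiv:1705.00822.
18. A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.
19. M. Telgarsky, M. Dudík and R. Schapire, Convex risk minimization and conditional probability estimation, *Proc. COLT* (2015), arXiv:1506.04513.
20. A. W. Tucker, Dual systems of homogeneous linear relations, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
21. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
22. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).
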